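# Is earlier always wiser? On the design of tiered background knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tiered ordering restricts an equivalence class of causal graphs, but the tiers of a study must be chosen before the graph is known. We determine exactly when one choice of tiers identifies, in expectation, at least as many arrowheads as another for *every* stationary causal graph. This covers every skeleton with a uniformly random causal order and every repeating time series DAG. It also covers ancestral graphs with confounding across tiers, provided all variables are followed up for equally long. It follows that placing the shorter of two consecutive tiers first never reduces the expected gain, and that the admissible designs are those with non-decreasing tier lengths. Further, on $n$ time points, one geometric design with $O(m\log n)$ tiers is at least as informative as every design with $m$ tier boundaries, and no design with fewer tiers has this property. Geometric designs have similar approximate guarantees for the size of the equivalence class and for the identification of causal effects.

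## 1 Introduction

Conditional independencies determine a directed acyclic graph (DAG) only up to Markov equivalence (Verma and Pearl, 1990). The same holds for maximal ancestral graphs (MAGs), which allow for latent confounding (Richardson and Spirtes, 2002). Background knowledge reduces this ambiguity (Meek, 1995). In cohort studies its most reliable source is time, since the waves divide the variables into ordered tiers (Petersen et al., 2021).

Bang and Didelez (2023) described the resulting restricted classes of DAGs, represented by tiered MPDAGs, and compared tiered orderings on a *given* CPDAG. From examples and simulations they drew two lessons for the design of studies: early knowledge tends to be worth more than late knowledge, and sparse graphs benefit more than dense ones. However, there is no CPDAG at the design stage. Nor can the first lesson hold for each individual graph, as all of its undirected edges may lie at the end of the study. This leaves open whether the lesson is a general law or a feature of the simulated graphs, and where the tier boundaries should be placed.

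We show that it is a general law. We assume that the random causal graph is stationary, so that no period is favoured in advance, and make no assumption on its density, its degrees or the dependence between its edges. Our main result characterises all comparisons between designs that hold throughout this class. The reason for the asymmetry is that each arrowhead is revealed by the boundaries in one interval of time. Variables preceding that interval leave it unchanged, but may reveal the arrowhead by themselves. Late boundaries are therefore more often redundant.

Section 2 introduces designs and their gain, and Section 3 constructs the intervals. Section 4 contains the characterisation, the admissible designs and the geometric designs. It also proves the second lesson for sparse Erdős–Rényi graphs. Section 5 discusses related work. Terminology and the results we rely on are in Sections A and B of the Supplement, and the proofs are in Sections C and D.

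## 2 Background knowledge by design

Throughout, the independence model and the background knowledge are correct. There is no selection bias, so MAGs have directed and bidirected edges only. We write $[i,j]=\{i,\dots,j\}$.

### 2.1 Restricted equivalence classes

A *timed MAG* is a MAG $\mathcal M$ in which every node $V$ has a time $t(V)\in[1,N]$, such that $U\to V$ implies $t(U)\le t(V)$. A time point may carry any number of nodes, and bidirected edges may join any two times. The subgraph induced by the nodes with times in $[i,j]$ is $\mathcal M[i,j]$.

The analyst knows the times only up to a resolution set by the design. The variables themselves do not depend on the design.

**Definition 1 (Design).** Let $n\le N$. A *design* is a set $\tau\subseteq[1,n-1]$ of *cuts*, where the cut $c$ lies between times $c$ and $c+1$. The cuts partition $[1,n]$ into intervals called *tiers*. The *length* of a tier is its number of time points. The design *splits* $[l,j]$ if $l\le c<j$ for some $c\in\tau$.

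Let $[\mathcal M]$ be the Markov equivalence class of $\mathcal M$. The restricted class $[\mathcal M]_\tau$ consists of its members that have no edge $V\to U$ with $t(U)\le c<t(V)$ and $c\in\tau$. Cross-tier confounding is thus permitted, as in Bang and Didelez (2025).

An *arrowhead* $(U,V)$ is an arrowhead at $V$ on the edge between $U$ and $V$. It states that $V$ is not a cause of $U$. It is *shared* by a class if it occurs in every member.

### 2.2 Stationarity and gain

We describe uncertainty at the design stage by a random timed MAG with a bounded number of nodes.

**Definition 2 (Stationarity).** $\mathcal M$ is *stationary* if $\mathcal M[2,N]$, with all times reduced by one, has the same distribution as $\mathcal M[1,N-1]$, up to the names of the nodes.

The following graphs are stationary.

- Any fixed skeleton, oriented by a uniformly random order of its nodes, with the rank of a node as its time.
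- Mixtures of these, such as randomly ordered Erdős–Rényi, power-law and geometric graphs.
- Any non-random time series DAG or MAG whose edges repeat over time.

Under confounding, later variables can orient earlier edges: the arrowhead $(X,Y)$ in $X\leftrightarrow Y\leftrightarrow Z$ is revealed by observing $Z$. We therefore give all variables the same *follow-up* $h\ge0$, which may be arbitrarily long, and put $N=n+h$.

**Definition 3 (Gain).** An arrowhead $(U,V)$ with $t(V)\le n$ is *identified under* $\tau$ if it is shared by $[\mathcal M[1,t(V)+h]]_\tau$. The *gain* $G(\tau)$ is the expected number of arrowheads identified under $\tau$ but not under the empty design.

For DAGs the follow-up is irrelevant, and $G(\tau)$ is the expected number of edges that are directed in the tiered MPDAG but not in the CPDAG (Lemma 2). This is the count used in the simulations of Bang and Didelez (2023).

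**Example 1.** Orient $A-B-C$ by a uniformly random order. If $B$ is last, the CPDAG is fully directed. In the other four orders, the cut 1 orients both edges and the cut 2 orients one. Hence $G(\{1\})=4/3$ and $G(\{2\})=2/3$, although both cuts produce equally many cross-tier edges on average.

## 3 Properties of tiered arrowheads

The usual orientation rules have several premises. When the true graph may be consulted, one premise is enough. For distinct nodes $A,B,C$, define the following implications between arrowheads, where the conditions refer to $\mathcal M$:

- **(I1)** $(A,B)\Rightarrow(B,C)$ if $B\to C$ and $A,C$ are not adjacent.
- **(I2)** $(B,C)\Rightarrow(A,C)$ if $A\to B$ and $A,C$ are adjacent.
- **(I3)** $(A,B)\Rightarrow(A,C)$ if $B\to C$ and $A,C$ are adjacent.

Each conclusion is an arrowhead of $\mathcal M$, because $\mathcal M$ is ancestral. A *chain* is a sequence of zero or more implications.

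**Definition 4 (Span).** For an arrowhead $\alpha=(U,V)$, let $\lambda(\alpha)$ be the smallest $t(A)$ such that a chain leads from some arrowhead $(A,B)$ to $\alpha$. The *span* of $\alpha$ is the possibly empty interval $[\lambda(\alpha),t(V)]$.

**Lemma 1.** *Let $\alpha$ be an arrowhead of a timed MAG $\mathcal M$.*

*(i) $\alpha$ is shared by $[\mathcal M]_\tau$ if and only if it is shared by $[\mathcal M]$ or $\tau$ splits its span.*

*(ii) Suppose that its span is $[l,j]$ with $l<j$. Then $\alpha$ is an arrowhead of $\mathcal M[i,i']$, with the same span, whenever $i\le l$ and $i'\ge j$.*

**Lemma 2.** *Suppose that no bidirected edge of $\mathcal M$ joins different times. Then $(U,V)$ is shared by $[\mathcal M]_\tau$ if and only if it is shared by $[\mathcal M[1,t(V)]]_\tau$. If $\mathcal M$ is a DAG, the shared arrowheads are the directed edges of its tiered MPDAG.*

**Example 2.** The running example of Bang and Didelez (2023) consists of the paths $A\to B\to E$, $A\to C\to D\to E$ and $C\to F\to G$. Give its nodes the times $1,\dots,7$ in alphabetical order. The five edges that are undirected in the CPDAG have spans $[1,2]$, $[1,3]$, $[1,4]$, $[1,6]$ and $[1,7]$. The cut 2 orients four of them, and makes every later cut redundant.

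## 4 Comparing designs

### 4.1 Universal comparisons

For $d,k\ge1$ with $d+k\le n$, define the *split count*

$$S_\tau(d,k)=\#\{l\in[1,k]:\ \tau\text{ splits }[l,l+d]\}.$$

It depends on the design alone. We say that $\tau$ *dominates* $\sigma$ if $G(\tau)\ge G(\sigma)$ for every stationary MAG.

**Theorem 1.** *Fix $n$ and $h$. A function $G$ on designs is the gain of a stationary MAG if and only if*

$$G(\tau)=\sum_{d,k}\nu(d,k)\,S_\tau(d,k)\qquad\text{with all }\nu(d,k)\ge0. \tag{1}$$

*Every such function is also the gain of a stationary DAG. Consequently, $\tau$ dominates $\sigma$ if and only if*

$$S_\tau(d,k)\ge S_\sigma(d,k)\qquad\text{for all }d,k.$$

In particular, the universally valid comparisons are the same with and without latent confounding.

**Corollary 1 (Early before late).** *If a tier is immediately followed by a shorter one, then the design with these two lengths exchanged dominates the original. Hence every design is dominated by its rearrangement with non-decreasing tier lengths.*

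For a single cut and a random order, the inequality is strict except in one case.

**Corollary 2.** *Orient a fixed skeleton on $n$ nodes by a uniformly random order, and let $1\le a<n/2$. Then $G(\{a\})>G(\{n-a\})$, unless the skeleton is a disjoint union of complete graphs, in which case equality holds.*

Call a design *admissible* if no other design with at most as many tiers dominates it. Sorting the lengths turns out to be the only restriction on an optimal design.

**Corollary 3.** *A design is admissible if and only if its tier lengths are non-decreasing. Each such design with $T$ tiers is, for some stationary DAG, the unique maximiser of the gain among designs with at most $T$ tiers.*

There is also a limit to the value of being early. Since $S_\tau(1,n-1)=|\tau|$, a design never dominates one with more cuts, although it may do better in a particular model.

### 4.2 Geometric designs

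By Corollary 3, the best design with a given number of tiers depends on the unknown distribution of the graph. We now determine how many tiers are needed to compensate for not knowing it.

**Definition 5 (Geometric design).** For $m\ge1$, the tiers of $\gamma_m$ start at those times $l_i\le n$ given by

$$l_1=1,\qquad l_{i+1}=l_i+\lceil l_i/m\rceil .$$

For instance, $\gamma_1$ has tier lengths $1,2,4,8,\dots$, with the last tier truncated at $n$.

**Theorem 2.** *Let $1\le m<n$. The design $\gamma_m$ dominates every design with at most $m$ cuts. Every design with this property has at least as many tiers as $\gamma_m$. This number $T$ satisfies*

$$m\ln\Big(1+\frac n{m+1}\Big)\le T\le m+(m+1)\ln\frac nm .$$

Arrowheads are not the only quantity of interest. Consider three measures of the ambiguity that remains under $\tau$. In the first two, the graph is a DAG, $h=0$, and the analyst assumes causal sufficiency.

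- $L_1(\tau)$ is the expected logarithm of the number of DAGs in the restricted class.
- $L_2(\tau)$ is the expected number of ordered pairs $(X,Y)$ for which the total effect of $X$ on $Y$ is not identifiable from the tiered MPDAG.
- $L_3(\tau)$ is the expected number of *false possible causes*. These are the pairs $(V,U)$ with $t(V)\le n$ such that $V$ is not an ancestor of $U$ in $\mathcal M$, but is one in some member of $[\mathcal M[1,t(V)+h]]_\tau$.

For $L_3$ we can also allow an unobserved past. Call $\mathcal M$ *marginally stationary* if Definition 2 holds when the nodes at time 1 are marginalised instead of deleted. This is the case for the MAG of an observation window in a time series with repeating structure and arbitrary latent confounders (Gerhardus, 2024).

**Theorem 3.** *Let $L$ be $L_1$ or $L_2$ for a stationary DAG, or $L_3$ for a stationary or marginally stationary MAG. For every integer $r\ge2$ and every design $\tau$ with at most $m$ cuts,*

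$$L(\gamma_{r(m+2)})\le\frac r{r-1}\,L(\tau).$$

*Conversely, fix one of the three losses and $1\le m<n$. If a design is within some finite factor of the best design with at most $m$ cuts for every stationary DAG, then it has at least as many tiers as $\gamma_m$.*

### 4.3 The role of follow-up

With confounding across time, equal follow-up cannot be dropped.

**Proposition 1.** *For every $c\in[1,n-1]$ there is a stationary MAG $\mathcal M$ on the times $[1,n]$ such that the number of arrowheads shared by $[\mathcal M]_\tau$ but not by $[\mathcal M]$ is $1$ if $c\in\tau$, and $0$ otherwise.*

Thus, if all arrowheads are assessed at one closing date and confounding is unrestricted, $\tau$ is always at least as good as $\sigma$ only when $\sigma\subseteq\tau$. By Lemma 2, this issue does not arise when bidirected edges are confined to single time points.

### 4.4 Sparse and dense graphs

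For sparse Erdős–Rényi graphs the gain has a closed form.

**Proposition 2.** *Let each edge $i\to j$, $1\le i<j\le n$, be present independently with probability $\kappa/n$, where $\kappa>0$, and let $t(i)=i$. Fix $T\ge2$ and $0=s_0<\dots<s_T=1$. Let $\tau_n$ have the cuts $\lfloor s_in\rfloor$ for $0<i<T$, and put $q_i=e^{-\kappa s_{i-1}}-e^{-\kappa s_i}$. Then the gain per edge satisfies*

$$\lim_{n\to\infty}\frac{G(\tau_n)}{\kappa n/2}=\frac2{\kappa^2}\Big[e^{q_1+\dots+q_T}-1-\sum_{i=1}^T(e^{q_i}-1)\Big].$$

*This limit is strictly decreasing in the mean degree $\kappa$. For given $\kappa$ and $T$, it is maximised exactly when all $q_i$ are equal.*

For $\kappa=2$, a cut after the first fifth of the nodes orients an additional 13.8% of the edges, while a cut before the last fifth orients 4.2%. For $\kappa=5$ the figures are 3.1% and 0.16%.

### 4.5 Practical example

Consider a birth cohort covering 61 years, in which each variable can be dated to the period between two waves. The design $\gamma_2$ has nine waves, at the ages

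$$1,\ 2,\ 4,\ 7,\ 11,\ 17,\ 26,\ 40,\ 61.$$

For every stationary graph, its gain is at least that of every three-wave design, including one chosen with full knowledge of the distribution of the graph. No design with eight waves has this guarantee. An equally spaced design has it only if there is a wave every year.

## 5 Relation to other work

The comparison of early and late knowledge originates with Bang and Didelez (2023). Their criteria take a CPDAG as input, whereas Theorem 1 takes only the two designs. For DAGs, Lemma 1 can be deduced from their result that Meek's first rule suffices. We are not aware of earlier distribution-free comparisons of the expected gain of non-nested tiered orderings.

Two ingredients have counterparts for interventions in DAGs. Ghassami et al. (2018) showed that a collection of interventions orients the union of the edges oriented by its members. Choo and Shiragur (2023) showed that the single-node interventions orienting an edge form an interval in a rooted tree. Lemma 1(i) is an analogue of these results for cuts in MAGs. The auxiliary nodes in its proof resemble the context variables of Mooij et al. (2020), but are attached by bidirected edges.

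Under latent confounding, Andrews et al. (2020) gave complete orientations for tiers without cross-tier confounding, and Bang and Didelez (2025) proved soundness without that restriction. General knowledge about edge marks is studied by Venkateswaran and Perković (2024), and Wang and Zhou (2026) showed that extracting all of its consequences is NP-hard. These papers take the knowledge as given and do not address its design.

Katz et al. (2019) used coupling arguments to bound the size of observational and interventional equivalence classes of randomly ordered Erdős–Rényi graphs. Our deletion of the first time point is similar in spirit, but needs no independence between edges. Jahn et al. (2025) give lower bounds on class sizes in other random models.

## 6 Discussion

Under stationarity, the advantage of early knowledge holds whatever the density or shape of the graph. Tier lengths should not decrease over time, and if nothing else is known they should grow geometrically.

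Some limits should be kept in mind. Definition 2 treats time 1 as the start of the process, and an unobserved past that confounds the early variables is covered only by the result on $L_3$. For MAGs we count arrowheads and make no claim about tails. Errors in estimating the independence model are not considered.

Finally, Corollary 1 concerns expected counts and does not extend to every criterion. Join two adjacent nodes to three mutually non-adjacent ones, and order the five nodes at random. Checking the ten possible pairs of positions of the first two shows that the whole DAG is identified with probability $1/10$ under the cut 2, but $2/10$ under the cut 3.

# Supplement

## A Terminology

**Graphs.** Every node is its own ancestor and descendant. A simple graph with directed and bidirected edges is *ancestral* if $V$ is not an ancestor of $U$ for any arrowhead $(U,V)$. It is a *MAG* if, in addition, any two non-adjacent nodes can be m-separated. MAGs with the same m-separations are *Markov equivalent*. The *partial ancestral graph* (PAG) of a class shows its shared marks, and a circle in place of every other mark. An asterisk stands for an arbitrary mark.

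For a DAG, the *CPDAG* directs the edges on which all equivalent DAGs agree. The *tiered MPDAG* does the same for the DAGs in the restricted class. Its *chain components* are the connected components of its undirected edges.

**Paths.** An interior node of a path is a *collider* if both of its edges on the path have arrowheads at it. A triple $\langle A,B,C\rangle$ on a path is *unshielded* if $A,C$ are not adjacent, and a path is unshielded if all its consecutive triples are.

On a *collider path*, all interior nodes are colliders. It is *inducing* if each interior node is an ancestor of an endpoint. It is *minimal* if its endpoints are non-adjacent and no proper subsequence is a collider path between them.

A path $\langle A,C_1,\dots,C_s,B,Y\rangle$, $s\ge1$, is *discriminating for* $B$ if $A,Y$ are not adjacent and every $C_i$ is both a collider on the path and a parent of $Y$.

## B Previous results

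**(B1)** (Richardson and Spirtes, 2002.) An ancestral graph is a MAG if and only if no inducing path joins non-adjacent nodes. Marginalising nodes of a MAG gives a MAG with the same m-separations and ancestral relations among the remaining nodes. This can be done in stages. The marginal on a set containing all its ancestors is the induced subgraph.

**(B2)** (Spirtes and Richardson, 1996.) Two MAGs are Markov equivalent if and only if they have the same skeleton and unshielded colliders, and agree on whether $B$ is a collider on every path that is discriminating for $B$ in both. For DAGs the first two conditions suffice.

By (B1) and (B2), *induced subgraphs of equivalent MAGs on the same node set are equivalent MAGs*. We use this repeatedly.

**(B3)** (Zhao et al., 2005.) Equivalent MAGs have the same minimal collider paths.

**(B4)** (Ali et al., 2005; Zhang, 2007, Section 3; Zhang, 2008.) Start from the skeleton of a MAG $\mathcal H$, with circles as marks. Apply R0, and then R1–R4 until nothing changes. All marks placed are shared by $[\mathcal H]$, and every shared arrowhead is placed.

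- R0: Place the unshielded colliders of $\mathcal H$.
- R1: If $A\ast\!\!\to B\circ\!\!-\!\!\ast C$ with $A,C$ non-adjacent, orient $B\to C$.
- R2: If $A\to B\ast\!\!\to C$ or $A\ast\!\!\to B\to C$, and $A\ast\!\!-\!\!\circ C$, place $(A,C)$.
- R3: If $A\ast\!\!\to B\leftarrow\!\!\ast C$, $A\ast\!\!-\!\!\circ E\circ\!\!-\!\!\ast C$ and $E\ast\!\!-\!\!\circ B$, with $A,C$ non-adjacent, place $(E,B)$.
- R4: If $\langle A,\dots,C,B,Y\rangle$ is discriminating for $B$ in the current graph and $B\circ\!\!-\!\!\ast Y$, orient $B\to Y$ if this edge is in $\mathcal H$, and $C\leftrightarrow B\leftrightarrow Y$ otherwise.

These sources also admit undirected edges in members of $[\mathcal H]$. Excluding such members does not change the shared arrowheads (Zhang, 2007, Lemmas 3 and 4).

**(B5)** (Zhang, 2007, Lemma 2.) If a PAG contains $A\ast\!\!\to B\circ\!\!-\!\!\ast C$, then it contains $A\ast\!\!\to C$. If moreover it contains $A\to B$, then the edge between $A$ and $C$ has no arrowhead at $A$.

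**(B6)** The CPDAG is obtained from the unshielded colliders by Meek's rules 1–3, the DAG versions of R1–R3 (Meek, 1995). The tiered MPDAG is then obtained by directing the cross-tier edges and applying rule 1, and it has no partially directed cycles (Bang and Didelez, 2023, Lemma 1 and Theorem 1).

**(B7)** The effect of $X$ on $Y$ is not identifiable from an MPDAG if and only if some possibly causal path from $X$ to $Y$ starts with an undirected edge (Perković, 2020). In a tiered MPDAG, a path is possibly causal exactly when none of its edges points backwards (Bang and Didelez, 2023, Corollary D.1).

**(B8)** (Chickering, 1995.) An edge $X\to Y$ of a DAG is *covered* if the parents of $Y$ are $X$ and the parents of $X$. Reversing a covered edge gives an equivalent DAG.

## C Proofs for Section 3

### C.1 Two auxiliary lemmas

An arrowhead is a *seed* if it is one of the two arrowheads forming an unshielded collider, or if it is $(Y,B)$ for a discriminating path $\langle A,\dots,B,Y\rangle$ on which $B$ is a collider.

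**Lemma C.1.** *An arrowhead of a MAG $\mathcal H$ is shared by $[\mathcal H]$ if and only if a chain leads to it from a seed.*

*Proof.* Let $\mathcal P$ be the PAG of $\mathcal H$.

*Seeds are shared.* For unshielded colliders this is (B2). In the other case, the discriminating path is a collider path with non-adjacent endpoints, so some subsequence is a minimal collider path from $A$ to $Y$. The node next to $Y$ on that subsequence is not a parent of $Y$, and hence is $B$. By (B3), $(Y,B)$ is shared.

*Implications preserve being shared.* Suppose that the premise is shared.

In (I1), $B$ is a non-collider on $\langle A,B,C\rangle$ in every member, so every member contains $B\to C$.

In (I2), suppose that $(A,C)$ is a circle in $\mathcal P$. Then (B5), applied to $B\ast\!\!\to C\circ\!\!-\!\!\ast A$, gives the arrowhead $(B,A)$. This contradicts $A\to B$ in $\mathcal H$.

In (I3), if $\mathcal P$ has a circle at $B$ on the edge between $B$ and $C$, then (B5) gives $(A,C)$. Otherwise $\mathcal P$ contains $B\to C$. If $(A,C)$ were a circle, the second part of (B5), applied to $B\to C\circ\!\!-\!\!\ast A$, would exclude the arrowhead $(A,B)$ from $\mathcal P$, a contradiction.

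*Every shared arrowhead is reached.* We use induction over the steps in (B4). R0 places seeds, R1 is an instance of (I1), and R2 is an instance of (I2) or (I3).

In R3, the unshielded triple $\langle A,E,C\rangle$ is not a collider in $\mathcal H$, since R0 has been applied. Thus $E\to A$ or $E\to C$ in $\mathcal H$, and (I2) gives $(E,B)$.

In R4, the arrowhead $(B,C)$ has already been placed and $C\to Y$, so (I3) gives $(B,Y)$. In the second case of R4, $(Y,B)$ is a seed, and it implies $(C,B)$ by (I2). ∎

An arrowhead $(A,B)$ *crosses* the cut $c$ if $t(A)\le c<t(B)$.

**Lemma C.2.** *An arrowhead of a timed MAG $\mathcal M$ is shared by $[\mathcal M]_\tau$ if and only if a chain leads to it from a seed or from an arrowhead crossing a cut of $\tau$.*

*Proof.* For $\mathcal H\in[\mathcal M]_\tau$, form $\mathcal H^+$ by adding a node $W_c$ for each $c\in\tau$, with edges $W_c\leftrightarrow V$ to exactly those original nodes with $t(V)>c$. Since $\mathcal H$ respects $\tau$,

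$$\text{every descendant of a node adjacent to }W_c\text{ is adjacent to }W_c. \tag{2}$$

*Step 1: $\mathcal H^+$ is a MAG.* It is ancestral, since the new nodes lie on no directed edge. For the same reason, no new node is interior to an inducing path, and no inducing path joins two new nodes. On an inducing path from an original node $U$ to $W_c$, the node next to $W_c$ is an ancestor of $U$, so $U$ is adjacent to $W_c$ by (2). All other inducing paths lie in $\mathcal H$. Now apply (B1).

*Step 2: $\mathcal H^+$ is equivalent to $\mathcal M^+$.* The skeletons agree. An unshielded triple with a new node in the middle, or with new nodes at both ends, is a collider in both graphs. An unshielded triple $\langle U,V,W_c\rangle$ with $U,V$ original has $t(U)\le c<t(V)$, so it is also a collider in both.

Consider a discriminating path $\langle A,C_1,\dots,C_s,B,Y\rangle$ in either graph. The $C_i$ and $Y$ lie on directed edges, so they are original. By (2), $A$ is original too. If $B$ is new, it is a collider in both graphs. Otherwise the path contains only original nodes. Since $\mathcal H$ is equivalent to $\mathcal M$, the claim follows from (B2).

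*Step 3: $[\mathcal M]_\tau$ consists of the restrictions of the members of $[\mathcal M^+]$ to the original nodes.* Steps 1 and 2 give one inclusion. Conversely, each restriction is equivalent to $\mathcal M$. It contains every arrowhead $(U,V)$ crossing a cut $c\in\tau$, because $\langle U,V,W_c\rangle$ is an unshielded collider in $\mathcal M^+$. Hence it respects $\tau$.

*Step 4.* Apply Lemma C.1 to $\mathcal M^+$. If the conclusion of an implication lies in $\mathcal M$, then so does its premise. For (I1) this follows from (2), and in (I2) and (I3) the third node lies on a directed edge. Thus chains ending in $\mathcal M$ lie entirely in $\mathcal M$. By the description in Step 2, the seeds of $\mathcal M^+$ lying in $\mathcal M$ are the seeds of $\mathcal M$ and the arrowheads crossing a cut of $\tau$. ∎

### C.2 Proof of Lemma 1

Every chain $(A_0,B_0)\Rightarrow\dots\Rightarrow(A_r,B_r)$ has the following two properties.

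(a) $t(B_i)$ is non-decreasing in $i$.

(b) At each step, either $A_{i+1}=B_i$, as in (I1), or $t(A_{i+1})\le t(A_i)$, as in (I2) and (I3).

(i) Let $\alpha=(U,V)$. By Lemmas C.1 and C.2, it suffices to show that a chain leads to $\alpha$ from an arrowhead crossing $c$ if and only if $\lambda(\alpha)\le c<t(V)$. Necessity follows from (a) and the definition of $\lambda$.

For sufficiency, take a chain ending in $\alpha$ with $t(A_0)\le c$, and let $i$ be the last index with $t(A_i)\le c$. If $i=r$, then $\alpha$ itself crosses $c$. Otherwise $t(A_{i+1})>c$, so $A_{i+1}=B_i$ by (b), and $(A_i,B_i)$ crosses $c$.

(ii) Take a shortest chain ending in $\alpha$ with $t(A_0)=l$. We claim that all its nodes have times in $[l,j]$. This is clear if $r=0$.

If $r>0$, minimality gives $t(A_1)>l$, so $B_0=A_1$ by (b). By (a), all $t(B_i)$ lie in $[l,j]$. The $t(A_i)$ are at least $l$ by the definition of $\lambda$, and at most $j$ by (b) and induction.

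An implication depends only on the subgraph induced by its three nodes. Hence this chain is also a chain in any induced subgraph containing $\mathcal M[l,j]$. Passing to an induced subgraph creates no new chains, so the span is unchanged. ∎

### C.3 Proof of Lemma 2

Every arrowhead $(A,B)$ now has $t(A)\le t(B)$. By (a), a chain ending in $(U,V)$ lies in $\mathcal M[1,t(V)]$. If it starts at a seed, the path defining that seed lies there too. This is clear for an unshielded collider. For a discriminating path with seed $(Y,B)$, we have $t(A)\le t(C_1)$ and $t(C_i)\le t(Y)\le t(B)$ for all $i$. Conversely, seeds and chains of an induced subgraph are seeds and chains of $\mathcal M$. Lemma C.2 gives the first claim.

Let $\mathcal M$ be a DAG. An arrowhead shared by all MAGs in the restricted class is shared by all DAGs in it. Conversely, as in the proof of Lemma C.1, every step in (B6) places a seed, a crossing arrowhead, or the conclusion of an implication. Lemma C.2 gives the second claim. ∎

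## D Proofs for Section 4

### D.1 Proof of Theorem 1

For $d,l\ge1$ with $l+d\le n$, let $\mu(d,l)$ be the expected number of arrowheads of $\mathcal M[1,l+d+h]$ that have span $[l,l+d]$ in this graph and are not shared by its equivalence class. Spans with fewer than two points are never split. By Lemma 1(i),

$$G(\tau)=\sum_{d,l}\mu(d,l)\,\mathbf 1\{\tau\text{ splits }[l,l+d]\}. \tag{3}$$

We claim that

$$\mu(d,l+1)\le\mu(d,l)\qquad\text{whenever }l+1+d\le n. \tag{4}$$

Let $\alpha$ be counted in $\mu(d,l+1)$, and put $j=l+1+d+h\le N$. Some MAG equivalent to $\mathcal M[1,j]$ lacks $\alpha$. Delete time 1 from both graphs. By Lemma 1(ii), $\alpha$ is an arrowhead of $\mathcal M[2,j]$ with span $[l+1,l+1+d]$. The two graphs remain equivalent, so $\alpha$ is still not shared. By stationarity, the expected number of arrowheads of $\mathcal M[2,j]$ with these two properties is $\mu(d,l)$. This proves (4).

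Put $\mu(d,n-d+1)=0$ and $\nu(d,k)=\mu(d,k)-\mu(d,k+1)\ge0$. Substituting $\mu(d,l)=\sum_{k\ge l}\nu(d,k)$ into (3) gives (1).

For the converse, define a DAG $\mathcal D_{d,k}$ as follows. For each integer $s$, take a separate component

$$Z_s\to Y_s\leftarrow X_s,\qquad t(Z_s)=s-k,\quad t(X_s)=s,\quad t(Y_s)=s+d,$$

and delete all nodes with times outside $[1,N]$. This DAG is stationary.

If $Z_s$ and $Y_s$ are present, then so is $X_s$, and both edges are directed in the CPDAG. The undirected edges are therefore $X_s-Y_s$ for $1\le s\le k$, with spans $[s,s+d]$. Hence the gain of $\mathcal D_{d,k}$ is $S_\tau(d,k)$.

Gains add over disjoint unions. Taking, for each $(d,k)$, a bounded random number of copies of $\mathcal D_{d,k}$ with mean $\nu(d,k)$ realises (1). The criterion for dominance follows. ∎

### D.2 Proof of Corollary 1

Let the two tiers have lengths $b>a$ and together occupy $[s+1,s+a+b]$. The exchange moves one cut from $s+b$ to $s+a$. An interval not contained in this block is split by both designs or by neither.

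Fix $d$. Among the intervals $[l,l+d]$ within the block, the cut $s+x$ splits those with

$$\max(1,x-d+1)\le l-s\le\min(x,a+b-d).$$

By reflection of the block, the ranges for $x=a$ and $x=b$ have equally many elements. The former starts no later. Hence no split count decreases, and Theorem 1 applies. Repeated exchanges sort the lengths. ∎

### D.3 Proof of Corollary 2

In a disjoint union of complete graphs there are no seeds and no instances of (I1). A cut therefore orients only the edges across it, and the two expectations agree.

Otherwise, there are adjacent nodes $X,Y$ and a third node adjacent to exactly one of them. Among the remaining $n-2$ nodes, let $P_X$ contain those adjacent to $X$ but not $Y$, and define $P_Y$ symmetrically. We may assume that $|P_Y|\le|P_X|$, so $|P_Y|\le(n-2)/2$.

Choose $Z\in P_Y$ if possible, and $Z\in P_X$ otherwise. Choose $a-1$ nodes outside $P_Y\cup\{X,Y,Z\}$. This is possible because $n-2-\max(|P_Y|,1)\ge a-1$. With positive probability the order begins with

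$$Z,\quad\text{the chosen nodes adjacent to }Y,\quad X,\quad\text{the other chosen nodes},\quad Y.$$

Write $t(X)=k+1$ and $t(Y)=k+1+d=a+2$.

After deleting $Z$, the edge $X\to Y$ is covered. By (B8), its arrowhead is then shared only under designs that separate $X$ from $Y$. By Lemma 1(i), its span is $[k+1,k+1+d]$.

Before deleting $Z$, it is not counted in $\mu(d,k+1)$. Indeed, if $Z\in P_Y$ it is a seed, and if $Z\in P_X$ its span starts at 1. Hence (4) is strict at $l=k$, that is, $\nu(d,k)>0$.

Since $k+d=a+1\le n-a$, we have $S_{\{a\}}(d,k)=1$ and $S_{\{n-a\}}(d,k)=0$. By Corollary 1, no term of (1) favours $\{n-a\}$, and the claim follows. ∎

### D.4 Proof of Corollary 3

Corollary 1 shows that admissible designs have non-decreasing lengths. It remains to prove the second statement, which is trivial for $T=1$.

Let $\tau$ have lengths $a_1\le\dots\le a_T$ and starting times $l_1,\dots,l_T$. Take the disjoint union of the graphs $\mathcal D_{a_i,k_i}$, where $k_i=l_i$ for $i<T$ and $k_T=l_T-1$. An interval $[l,l+a_i]$ with $l\le k_i$ has $a_i+1$ points and starts in a tier of length at most $a_i$. Thus $\tau$ splits all these intervals and attains the largest possible gain.

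Let $\sigma$ also attain it, with at most $T$ tiers starting at $l'_1=1,l'_2,\dots$. If $i<T$ and $l'_i\le l_i$, then $\sigma$ splits $[l'_i,l'_i+a_i]$, so

$$l'_{i+1}\le l'_i+a_i\le l_{i+1}.$$

Hence $\sigma$ has $T$ tiers and $l'_i\le l_i$ for all $i$. If any of these inequalities is strict, then $l'_T<l_T$. In that case $\sigma$ must split $[l'_T,l'_T+a_T]$, which lies in its last tier. This is impossible, so $\sigma=\tau$. ∎

### D.5 Proof of Theorem 2

We first show that $\sigma$ dominates all designs with at most $m$ cuts if and only if

$$\sigma\text{ splits every }[l,l+d]\subseteq[1,n]\text{ with }l\le md. \tag{5}$$

For fixed $d$, one cut splits at most $d$ intervals $[l,l+d]$. So if $|\tau|\le m$, then (5) gives

$$S_\sigma(d,k)\ge\min(k,md)\ge S_\tau(d,k).$$

Conversely, for each $d$, the design $\{d,2d,\dots,md\}\cap[1,n-1]$ splits all the intervals in (5) with that value of $d$. By Theorem 1, a design dominating it must do so too.

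Condition (5) says that every tier $[l,l+d]$ has $md<l$, or equivalently length at most $\lceil l/m\rceil$. This holds for $\gamma_m$. The map $l\mapsto l+\lceil l/m\rceil$ is increasing. By induction, the $i$th tier of any design satisfying (5) therefore ends before $l_{i+1}$, so that design has at least as many tiers as $\gamma_m$.

Finally, $l_m=m$ and $l_{i+1}\ge(1+1/m)l_i$, which gives $m(1+1/m)^{T-m}\le l_T\le n$. Also $l_{i+1}+m\le(1+1/m)(l_i+m)$, which gives $n+1+m\le(m+1)(1+1/m)^T$. The bounds follow from $1/(m+1)\le\ln(1+1/m)\le1/m$. ∎

### D.6 Proof of Theorem 3

For an interval $I$, let $I+1$ be its shift by one time point.

**Lemma D.1.** *Suppose that $L(\tau)=\sum_I\varphi(I)$, summed over the tiers of $\tau$, where $\varphi\ge0$ is defined on the subintervals of $[1,n]$ and satisfies*

*(P1) $\sum_j\varphi(I_j)\le\varphi(I)$ for disjoint subintervals $I_j$ of $I$;*

*(P2) $\varphi(I+1)\le\varphi(I)$.*

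*Then $(1-1/r)L(\gamma_{r(m+2)})\le L(\tau)$ whenever $|\tau|\le m$.*

*Proof.* Put $K=r(m+2)$. Let $I_1,I_2,\dots$ be the tiers of $\gamma_K$, starting at $l_1,l_2,\dots$, and put $d_i=\lceil l_i/K\rceil-1$. Then $d_i$ is non-decreasing and $Kd_i\le l_i-1$. The length of $I_i$ is $d_i+1$, except that the last tier may be shorter.

Discard the tiers whose indices lie in one residue class modulo $r$. Place the others on the positive integers in their original order, without overlap, each at the earliest position at which $\tau$ does not split it. We show that no tier moves to the right.

Time points are skipped only when a tier does not fit before the next cut, which happens at most once per cut. Thus at most $md_i$ points have been skipped when $I_i$ is placed. It suffices to show that the total length $\Delta$ discarded before $I_i$ is at least $md_i$. We may assume that $d_i\ge1$.

Each discarded tier before $I_i$ is at least as long as each of the at most $r-1$ retained tiers directly preceding it. At most $r-1$ further tiers precede $I_i$. Therefore

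$$r(m+2)d_i\le l_i-1\le r\Delta+(r-1)(d_i+1)\le r\Delta+2rd_i,$$

and $\Delta\ge md_i$.

By (P2) and then (P1), the sum of $\varphi$ over the retained tiers is at most $L(\tau)$. Averaging over the $r$ residue classes proves the lemma. ∎

We now check the hypotheses for each loss.

**The loss $L_1$.** Let $\mathcal D$ be the DAG. Let $\mathcal E(I)$ be the set of equivalent DAGs that differ from $\mathcal D$ only on edges with both times in $I$.

Suppose that each of several disjoint intervals is assigned an equivalent DAG which agrees with $\mathcal D$ on the edges entering and leaving that interval. Use its edges within that interval, and the edges of $\mathcal D$ elsewhere. The result is acyclic, since a cycle would have to stay within one of the intervals or at a single time outside them. Every node has its parents from one of the given DAGs or from $\mathcal D$, so the unshielded colliders are unchanged. Hence the result is equivalent to $\mathcal D$.

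It follows that the restricted class has $\prod_I|\mathcal E(I)|$ DAGs, and that $\varphi(I)=\mathbb E\log|\mathcal E(I)|$ satisfies (P1). By the same reasoning, $|\mathcal E(I)|$ depends only on $\mathcal D[1,\max I]$. Deleting time 1 maps $\mathcal E(I+1)$ injectively into the corresponding set for $\mathcal D[2,n]$. Stationarity gives (P2).

**The loss $L_2$.** Let $\mathbf K$ be the chain component of $X$ in the tiered MPDAG. We claim that the effect of $X$ on $Y$ is not identifiable exactly when $Y$ is a descendant of $\mathbf K\setminus\{X\}$ in the graph $\mathcal D-X$ obtained by deleting $X$.

Given such a directed path, let $Z$ be its last node in $\mathbf K$. An undirected path from $X$ to $Z$ within $\mathbf K$, followed by the rest of the directed path, satisfies (B7).

Conversely, a path as in (B7) never returns to a chain component, by (B6). So its last node $Z$ in $\mathbf K$ differs from $X$. Also by (B6), $A\to B-C$ forces $A\to C$, so a parent of one node of a chain component is a parent of all of them. The part of the path after $Z$ can therefore be shortened to a directed path. This proves the claim.

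Let $\mathbf K_I(X)$ be the component of $X$ formed by the edges that are undirected in the CPDAG and have their span within $I$. By Lemmas 1 and 2, $\mathbf K=\mathbf K_I(X)$ when $I$ is the tier of $X$. We can thus take

$$\varphi(I)=\mathbb E\sum_{X:\,t(X)\in I}\#\{\text{descendants of }\mathbf K_I(X)\setminus\{X\}\text{ in }\mathcal D-X\}.$$

Since $\mathbf K_I(X)$ grows with $I$, (P1) holds.

Deleting time 1 keeps the remaining unshared arrowheads unshared and can only shorten their spans. It therefore cannot decrease the sum for $I+1$. By stationarity, $\varphi(I+1)$ is at most the expected sum for $I$ in $\mathcal D[1,n-1]$. Restoring time $n$ leaves $\mathbf K_I(X)$ unchanged, by Lemma 2, and can only add descendants. This gives (P2).

**The loss $L_3$.** Let $t(V)=j$ and $\mathcal H=\mathcal M[1,j+h]$. We claim that $V$ is an ancestor of $U\ne V$ in some member of $[\mathcal H]_\tau$ if and only if $\mathcal H$ has an unshielded path $\langle V,B,\dots,U\rangle$ without colliders for which $(B,V)$ is not an arrowhead shared by $[\mathcal H]_\tau$. Here $B=U$ is allowed.

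A shortest directed path in a member is unshielded, because the member is ancestral. By (B2) it has no colliders in $\mathcal H$. Conversely, in a member containing $V\to B$, the unshielded non-colliders force the whole path to be directed.

Let $l$ be the start of the tier of $V$. By Lemma 1(i), an arrowhead $(B,V)$ is shared by $[\mathcal H]_\tau$ exactly when it is shared by $[\mathcal H]$ or $\lambda(B,V)<l$. Hence the expected number of false possible causes $(V,U)$ with $t(V)=j$ depends on $\tau$ only through $l$. Call it $f(l,j)$. It is non-increasing in $l$, so $\varphi(I)=\sum_{j\in I}f(\min I,j)$ satisfies (P1).

For (P2), take a pair $(V,U)$ counted in $f(l+1,j+1)$, using the design $\{l\}$. Some member of the restricted class has a directed path from $V$ to $U$, and this path stays at times greater than $l$. In both this member and the true graph, delete or marginalise time 1, according to the type of stationarity.

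Either operation preserves equivalence, creates no new ancestral relations, and keeps $V$ an ancestor of $U$ in the member. In particular, the member still respects the cut, and the pair remains a false possible cause. By (B1), either operation also commutes with truncation at time $j+1+h$. Hence $f(l+1,j+1)\le f(l,j)$, which gives (P2).

Lemma D.1 now proves the first part of the theorem.

**The converse.** On $\mathcal D_{d,k}$, each of the three losses vanishes exactly when the design splits all $[l,l+d]$ with $l\le k$. For $k=\min(md,n-d)$, this is achieved with at most $m$ cuts, as in Section D.5. A design within a finite factor must then also have loss zero for each $d$. It therefore satisfies (5), and Theorem 2 applies. ∎

### D.7 Proof of Proposition 1

For each integer $s$, take a separate component with edges

$$Z\leftrightarrow Y,\qquad X\leftrightarrow Y,\qquad Y\leftrightarrow W,\qquad W\leftrightarrow W',$$

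and times $t(Z)=s-c$, $t(X)=s$, $t(Y)=s+1$ and $t(W)=t(W')=s+n-c+1$. Delete the nodes with times outside $[1,n]$. The result is a stationary MAG. It has no directed edges, and hence no implications.

By Lemma C.2, a design gains exactly the crossing arrowheads that are not seeds. Only $(Z,Y)$, $(Y,W)$ and $(X,Y)$ can cross a cut. Whenever they are present, the first is a seed because of $X$, and the second is a seed because of $W'$. The third fails to be a seed exactly when both $Z$ and $W$ are absent, that is, when $s=c$. It then crosses only the cut $c$. ∎

### D.8 Proof of Proposition 2

Put $p=\kappa/n$. Call a node $j$ *regular* if no node has two directed paths to $j$.

The expected number of directed paths between two given distinct nodes is at most $p(1+p)^n\le pe^\kappa$. If $j$ is not regular, there are two internally disjoint directed paths with common endpoints, followed by a possibly trivial directed path to $j$. These paths share no edges, so this event has probability at most

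$$n(pe^\kappa)^2(1+npe^\kappa)=O(1/n).$$

In-degrees have bounded second moments. By the Cauchy–Schwarz inequality, the expected number of edges into non-regular nodes is $O(\sqrt n)$, and we may ignore these edges.

The ancestors of a regular node $j$ induce a tree directed towards $j$. Every chain ending in an edge into $j$, together with any unshielded collider seeding it, lies in this tree, where only (I1) applies. By Lemmas C.1 and 2, an edge into $j$ is undirected in the CPDAG exactly when the tree is a single directed path. Its span is then $[l,j]$, where $l$ is the source of the path.

Summing over the possible interior nodes, the probability of this event is

$$(1-p)^{l-1}\,p(1-p)^{j-2}\prod_{l<v<j}\big(1+p(1-p)^{v-2}\big).$$

Uniformly in $x=l/n<y=j/n$, this equals

$$(1+o(1))\,\frac\kappa n\,e^{-\kappa x}e^{-\kappa y}\exp\big(e^{-\kappa x}-e^{-\kappa y}\big).$$

Sum over $l<j$ in the $i$th tier, and substitute $u=e^{-\kappa x}$ and $w=e^{-\kappa y}$ in the limiting integral. The expected number of undirected edges in that tier is

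$$\frac n\kappa\,(e^{q_i}-1-q_i)+o(n).$$

The same calculation with a single tier applies to the CPDAG. Subtracting gives the stated limit.

The sum $\sum_iq_i=1-e^{-\kappa}$ does not depend on the design, so strict convexity of the exponential gives the maximiser.

For the dependence on $\kappa$, write the limit as

$$2\sum_{i=2}^T\frac{e^{q_1+\dots+q_{i-1}}-1}{\kappa}\cdot\frac{e^{q_i}-1}{\kappa}.$$

Each factor has the form $\int_a^b\exp(e^{-\kappa a}-e^{-\kappa x}-\kappa x)\,dx$ with $0\le a<b\le1$. The derivative of the exponent with respect to $\kappa$ is $-ae^{-\kappa a}-x(1-e^{-\kappa x})$, which is negative for $x>0$. All factors are therefore positive and strictly decreasing in $\kappa$. ∎
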